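# Which Equilibrium Selection Rules Admit Scenario Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies the equilibrium selection rules under which the scenario sampler of Graham and Pelican (2023) simulates the likelihood of a binary-action supermodular game. The rules considered are deterministic, depend on payoffs only through best replies, and are defined for every finite group from an infinite pool of agents. For such a rule three properties are equivalent: (i) the sampler is valid in every game and for every order of drawing the shocks; (ii) the rule is consistent in the sense of Peleg and Tijs (1996); (iii) an agent acts exactly when her action can be defended in a two-person debate, with endless debates judged by a fixed standard that ignores their opening moves. The equivalence also holds within linear peer effect games on weighted directed networks. The minimal and maximal equilibria correspond to the two trivial standards. Other standards mix opt-in and opt-out agents, and some of these can be sampled in polynomial time. In contrast, for five firms drawn in a fixed order, no such rule makes the sampler unbiased in all linear entry games with symmetric competitive effects.

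## 1 Introduction

Groups often mix people who start out inactive with people who start out active. Some employees are enrolled in a savings plan by default while their colleagues must sign up. Some farmers will try a new seed in the expectation that their neighbors will follow, while others wait. When actions are complements such groups typically have several Nash equilibria (NE), and there is little reason to expect the smallest or the largest to be played.

A likelihood requires a selection rule, and the rule determines whether the likelihood can be computed. Flexible selection models, such as that of Bajari, Hong and Ryan (2010), list the equilibria and so suit small games. Graham and Pelican (2023), henceforth GP, reach thousands of decisions by *scenario sampling*. They draw utility shocks one at a time, treating agents whose shocks are still undrawn as committed to their observed actions. They prove that this works when the minimal NE is played, and note that the maximal NE can be handled in the same way.

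This paper asks which other selection rules their method can handle. I consider deterministic rules that depend only on agents' names and best reply functions. I require what the minimal NE delivers: validity for every group of agents, every game and every order of draws.

The answer takes the form of a debate. An Advocate claims that agent $t$ acts, and offers a set of agents whose actions would suffice for her. A Skeptic picks one of them and asks why that agent acts, and so on. The Advocate wins if the questioning reaches someone who needs no one. If it never ends, her argument is circular. The minimal NE rejects all circular arguments and the maximal NE accepts them all. *Every standard for judging circular arguments yields a rule that can be sampled, and every rule that can be sampled arises in this way.*

The link between sampler and debate is the consistency axiom of Peleg and Tijs (1996). On mixed extensions of finite games, no proper nonempty refinement of NE is consistent (Norde, Potters, Reijnierse and Vermeulen, 1996). On potential games the potential maximizer is (Peleg, Potters and Tijs, 1996). The result here describes all consistent single-valued selections, based on best replies, for binary supermodular games.

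The debate itself is not new. Logicians use it to describe nested fixed points (Emerson and Jutla, 1991; Baldan et al., 2019). The closest work is justification theory, which builds semantics for logic programs from arbitrary evaluations of chains of reasons (Denecker, Brewka and Strass, 2015; Marynissen, Bogaerts and Denecker, 2020). That literature goes from a standard to a solution. My main contribution is the converse, for which I know of no precedent. Its proof has two steps. One spare agent forces any consistent rule to be monotone, and a pair of periodic strategies then turns the rule into a standard.

Section 2 gives a three-person example. Section 3 treats peer effect games. Section 4 treats general supermodular games and develops rules for applied work. Section 5 turns to entry games. Proofs are in the appendices.

An action profile $y$ is identified with the set of agents who act. Agents come from the pool $\{1,2,\ldots\}$, and a game involves a finite set $N$ of $T$ of them. Each takes one binary action. GP's multi-action games are covered in the formulation of their Appendix A, where each player-action pair is a separate decision maker.

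## 2 A simple coordination game

Ana, Ben and Cleo are deciding whether to join a rowing club. Ben is friends with both of the others, who do not know each other. Tastes are independent. Let $p^A_k$, $p^B_k$ and $p^C_k$ be the probabilities that each is willing to join when $k$ friends do.

#### Scenarios

A scenario records how many friends each person needs. Consider two scenarios in which Ana and Cleo each need Ben. In the *easy* one Ben needs one friend, and in the *hard* one he needs both. Each has two equilibria, nobody and everybody.

Here are two ways to model Ana as the leader of the group.

- *First mover.* Ana signs up provisionally, and the others play their minimal NE. If she then prefers to withdraw, they play their minimal NE without her.
- *Organizer.* The maximal NE is played when Ana's choice depends on Ben's. The minimal NE is played when her action is fixed.

Both rules select everybody in the easy scenario. In the hard one, only the organizer rule does.

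#### Likelihood

To simulate the probability that everybody joins, draw the shocks of Ben, Cleo and Ana in that order. Until her turn Ana is held at joining. If Ben turns out to need both friends, either rule forces Cleo's shock into the range where she joins regardless. The hard scenario is therefore never drawn. Under both rules the simulator has mean

$$p^A_1\left[p^B_1p^C_1+(p^B_2-p^B_1)\,p^C_0\right].$$

This is the likelihood under the first mover rule. Under the organizer rule it falls short by the probability of the hard scenario. That rule fails because fixing Ana at the action she takes anyway changes what the others do.

## 3 Peer effect games

### 3.1 Likelihood

When the set $S$ of other agents acts, agent $t$ prefers to act if $g_t(S)\ge U_t$. The shocks $U_t$ are independent, with a continuous and strictly increasing distribution function $F$. In a *peer effect game*

$$g_t(S)=\alpha_t+\sum_{s\in S}\delta_{ts},\qquad \delta_{ts}\ge0 .$$

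GP's specification sets $\alpha_t=X_t'\beta$ and $\delta_{ts}=\delta G_{ts}$.

The values of $g_t$ cut the real line into *buckets*, and a *scenario* specifies one bucket for each agent. Knowing $t$'s bucket is the same as knowing her best reply function

$$b_t(S)=\mathbf 1\{g_t(S\setminus\{t\})\ge U_t\}.$$

I therefore identify a scenario with the profile $b=(b_t)_{t\in N}$. Each scenario of a game has probability $\zeta(b)>0$. Write $b\le b'$ if $b_t(S)\le b'_t(S)$ for all $t$ and $S$.

A set $y$ is an NE of $b$ if $y=\{t:b_t(y)=1\}$. A *selection rule* $\phi$ for a class of games assigns an NE $\phi(b)$ to every scenario arising in the class. In a given game the likelihood of $y$ is

$$\Pr(Y=y)=\sum_{b\in\mathbb B_y}\zeta(b),\qquad \mathbb B_y=\{b:\phi(b)=y\}.$$

Holding the agents outside $I\subseteq N$ at their actions in $y$ leaves a game among $I$, with *reduced scenario*

$$b^{I,y}_t(S)=b_t\big(S\cup(y\setminus I)\big),\qquad t\in I,\ S\subseteq I .$$

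Every class in this paper is closed under this reduction. The rule $\phi$ is *consistent* if

$$\phi(b)=y\quad\Longrightarrow\quad\phi(b^{I,y})=y\cap I\ \text{ for all } I\subseteq N.$$

### 3.2 Scenario sampling

Algorithm 1 is GP's procedure with $\phi$ in place of the minimal NE.

> **Algorithm 1: Scenario sampler (general rule)**
>
> **Inputs:** a game, a rule $\phi$, a target $y$ and an order $t_1,\ldots,t_T$.
>
> For $k=1,\ldots,T$, with $I_k=\{t_1,\ldots,t_k\}$:
>
> 1. Given the earlier draws, let $A_k$ be the set of values of $U_{t_k}$ for which $\phi(b^{I_k,y})=y\cap I_k$.
> 2. If $A_k$ is empty, stop and return $\Omega=0$. Otherwise draw $U_{t_k}$ from $F$ conditioned on $A_k$.
>
> **Outputs:** the scenario drawn and the weight $\Omega=\prod_k\int_{A_k}\mathrm dF$.

Following GP, call the sampler *valid* if it always returns a scenario in $\mathbb B_y$ and returns each of them with positive probability.

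**Theorem 1 (Valid sampler).** *Let $\phi$ be a rule for a class of games closed under reduction. Then $\mathbb E[\Omega]\le\Pr(Y=y)$, and the following are equivalent:*

1. *the sampler is valid for every game, target and order;*
2. *$\mathbb E[\Omega]=\Pr(Y=y)$ for every game, target and order;*
3. *$\phi$ is consistent.*

*Proof.* See Appendix A.

Theorem 1 is elementary. The work lies in finding the consistent rules.

### 3.3 Debates

A *chain* is an infinite sequence of agents with finitely many distinct terms. A *standard* is a set $\mathbb W$ of chains such that

$$(t_0,t_1,t_2,\ldots)\in\mathbb W\iff(t_1,t_2,\ldots)\in\mathbb W .$$

Given a scenario $b$, the *debate* from agent $t_0$ proceeds in rounds $n=0,1,\ldots$:

1. The Advocate offers a set $S\subseteq N\setminus\{t_n\}$ with $b_{t_n}(S)=1$. If there is none, she loses.
2. The Skeptic names some $t_{n+1}\in S$. If $S$ is empty, he loses.

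The Advocate wins an endless debate if and only if its chain belongs to $\mathbb W$. Let $\phi_{\mathbb W}(b)$ be the set of agents from which she has a winning strategy.

The first mover rule of Section 2 accepts the chains in which Ana appears infinitely often. In the easy scenario the Advocate justifies Ana by Ben and Ben by Ana. In the hard scenario she must also cite Cleo, and the Skeptic wins by moving back and forth between Ben and Cleo.

**Theorem 2 (Classification, peer effect games).** *A rule for the class of peer effect games on all finite sets of agents is consistent if and only if it equals $\phi_{\mathbb W}$ for some standard $\mathbb W$.*

*Proof.* See Appendix B.

One standard serves all games. It sees only the sequence of names, and is told nothing else about the scenario or the sets offered.

### 3.4 Technical comments

**Undrawn agents.** GP give undrawn agents extreme shocks, whereas Algorithm 1 removes them from the game. The two agree for any rule that treats an agent with a dominant action as part of the environment, as every consistent rule does. Rules that use such an agent as a coordinating signal are outside the classification.

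**The spare agent.** Validity in one fixed population is a weaker requirement. Suppose the pool has only three agents. Select the minimal NE everywhere, except that everybody acts in the ring where each agent needs the next. This rule is consistent, because fixing any member of the ring leaves a unique NE. But it selects nobody when each agent needs either of the other two. It is not monotone, so by Lemma B.2 it has no consistent extension to a fourth agent.

**Recycling.** In GP's specification with $\delta>0$, the set of scenarios does not vary with $(\beta,\delta)$. Neither does $\mathbb B_y$. Their methods for reusing draws and differentiating the simulated likelihood thus apply under any consistent rule.

## 4 Supermodular games

Now let each $g_t$ be any weakly increasing function. Every profile of increasing best reply functions is then a scenario.

A researcher may have views about selection in only some scenarios. Say that selecting $y$ in $b$ and $y'$ in $b'$ is a *reversal* if some nonempty set $I$ of agents, present in both scenarios, satisfies

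$$I\subseteq y,\qquad I\cap y'=\emptyset,\qquad b^{I,y}\le (b')^{I,y'} .$$

The group $I$ acts in the first case and not in the second, although each member is at least as willing in the second.

**Theorem 3 (Classification, general case).**

1. *A rule for the class of supermodular games on all finite sets of agents is consistent if and only if it equals $\phi_{\mathbb W}$ for some standard $\mathbb W$.*
2. *Let one NE be selected in each of an arbitrary collection of supermodular scenarios. These selections extend to a consistent rule on the whole class if and only if no two of them form a reversal.*

*Proof.* See Appendix B.

By part 2, pairwise comparisons suffice. There is no further condition on longer cycles of selections.

**Corollary 1.** *Let $\phi$ be a consistent rule for either class.*

1. *If $b\le b'$ then $\phi(b)\subseteq\phi(b')$. Any two increasing functions of $Y$ have nonnegative covariance.*
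2. *In Algorithm 1, $A_k$ has the form $(-\infty,h]$ if $t_k\in y$ and $(h,\infty)$ otherwise.*
3. *Given $Y=y$, the shocks of the agents in $y$ are independent of those of the remaining agents.*
4. *The rule is the minimal NE if and only if it selects nobody in every scenario where each agent acts exactly when at least one other agent does.*

*Proof.* See Appendix B.

### Examples

**Example 1 (Extremal equilibria).** The Advocate can keep a debate inside any NE, and the Skeptic can keep it outside any NE. Hence the empty standard gives the minimal NE, and the standard that accepts all chains gives the maximal NE.

**Example 2 (Critical mass).** Fix $K\subseteq\{2,3,\ldots\}$. Accept a chain if the number of agents appearing infinitely often lies in $K$. A ring of $n$ agents then acts exactly when $n\in K$. So uncountably many rules can be sampled, even among those that ignore names.

**Example 3 (Hierarchies).** Rank the agents, and give each a default $d_t\in\{0,1\}$. Accept a chain if the highest-ranked agent appearing infinitely often has default 1. Call this rule $\phi_d$. It generalizes the first mover rule. In the logic literature this standard is the *parity condition*.

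**Example 4 (Timetables).** Give each agent an integer lead time $z_t$, which may be a function of her attributes. A *timetable* assigns dates $\tau_t\in\{0,1,\ldots,\infty\}$. It is *feasible* if

$$b_t\big(\{s:\tau_s\le\tau_t+z_t\}\big)=1\quad\text{whenever }\tau_t<\infty. \tag{1}$$

An agent with $z_t>0$ will move up to $z_t$ periods before the peers she needs. One with $z_t<0$ follows them with a lag. Let $\phi_z(b)$ be the set of agents with a finite date in some feasible timetable. A ring acts exactly when its lead times have a nonnegative sum. Constraints like (1) are familiar from scheduling (Möhring, Skutella and Stork, 2004) and energy games (Brim et al., 2011).

### Scenario estimation under the new rules

For hierarchies, GP's threshold subroutine needs one change. They force the current agent not to act. Algorithm 2 forces her to her default.

> **Algorithm 2: Threshold finder (with defaults)**
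>
> **Inputs:** the target $y$, the current agent $t$ and the shocks of lower-ranked agents.
>
> 1. Hold higher-ranked agents at their actions in $y$, and hold $t$ at $d_t$.
> 2. Apply $\phi_d$ to the lower-ranked agents. Let $\tilde y$ be the set of all agents other than $t$ who now act.
>
> **Output:** $h=g_t(\tilde y)$.

**Theorem 4 (Hierarchies).** *Consider supermodular games.*

1. *When shocks are drawn in increasing order of rank, Algorithm 2 returns the thresholds of Algorithm 1 for $\phi_d$.*
2. *The rule $\phi_d$ is the same for all rankings if and only if all defaults agree.*
3. *Evaluating $\phi_d$, with ranks and defaults as inputs, is at least as hard as solving parity games, even in peer effect games.*

*Proof.* See Appendix C.

With all defaults zero this is GP's algorithm. With general defaults, the ranking becomes part of the model and computation may be demanding. Timetables with moderate lags avoid the second difficulty.

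For a target $y$, let $\overline L$, $\underline L$, $L_{\min}$ and $L_{\max}$ be the probabilities that $y$ is an NE, the unique NE, the minimal NE and the maximal NE. Under any selection the likelihood lies in $[\underline L,\overline L]$. These are the bounds used by Ciliberto and Tamer (2009).

**Theorem 5 (Timetables).** *Consider supermodular games, and let $Z=\max\{1,\max_{t\in N}(-z_t)\}$.*

1. *$\phi_z$ is a consistent rule. It is the minimal NE if every $z_t<0$, and the maximal NE if every $z_t\ge0$.*
2. *$\phi_z(b)$ can be computed with $O(T^3Z)$ best reply evaluations. In a peer effect game where each agent weights her peers equally, one run of Algorithm 1 takes $O(T^4Z\log T)$ of them.*
3. *The likelihood of $y$ equals $\overline L$ when $z_t=0$ on $y$ and $z_t=-1$ elsewhere. It equals $\underline L$ when these values are exchanged. Moreover,*
$$\underline L\;\overline L=L_{\min}\,L_{\max}.$$

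*Proof.* See Appendix C.

The bound $\overline L$ is a product of univariate probabilities. Two independent runs of GP's sampler, one for each extremal rule, therefore give an unbiased estimate of the probability that $y$ is the only equilibrium.

## 5 Entry games

GP close by asking whether scenario sampling extends to entry games with many firms. Consider the class

$$g_t(S)=\alpha_t-\sum_{s\in S}\gamma_{ts},\qquad \gamma_{ts}=\gamma_{st}\ge0. \tag{2}$$

These are potential games, so every scenario has a pure NE and selection rules exist. Theorem 1 applies to them.

**Theorem 6 (No rule for entry games).** *Fix five firms and an order of drawing their shocks. For every selection rule for the class (2), there is a game among these firms and a target $y$ with $\mathbb E[\Omega]<\Pr(Y=y)$. In particular, no rule for this class is consistent.*

*Proof.* See Appendix D.

This does not conflict with the consistency of the potential maximizer, whose selection can change within a scenario.

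## 6 Conclusion

Among deterministic rules based on best replies, scenario sampling works in all binary supermodular games, and in all orders, exactly when the rule comes from a standard for judging circular justifications. A researcher can therefore let selection depend on defaults or other attributes without listing equilibria.

The results concern the support and unbiasedness of the sampler. They do not bound its variance, and I have not studied its numerical performance. Random rules, and rules that depend on the size of payoffs within a scenario, remain to be classified.

## Appendix A: Proof of Theorem 1

Fix a game, target and order. Let $\mathbb P_y$ be the set of scenarios with $\phi(b^{I_k,y})=y\cap I_k$ for every $k$. Taking $k=T$ shows that $\mathbb P_y\subseteq\mathbb B_y$.

Each $A_k$ is a union of buckets determined by the earlier buckets. So the algorithm returns each $b\in\mathbb P_y$ with probability $\zeta(b)/\Omega(b)$, and returns no other scenario. Hence

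$$\mathbb E[\Omega]=\sum_{b\in\mathbb P_y}\zeta(b)\le\Pr(Y=y),\tag{3}$$

with equality exactly when $\mathbb P_y=\mathbb B_y$. This shows that statement 1 implies statement 2. Every subset of $N$ is an initial segment of some order, so statements 2 and 3 are equivalent.

It remains to show that the algorithm never stops early under a consistent rule. Suppose step $k-1$ has been completed. Take any value of $U_{t_k}$ and put $y'=\phi(b^{I_k,y})$. If $y'$ agrees with $y$ at $t_k$, then reducing $b^{I_k,y}$ to $I_{k-1}$ at $y'$ gives $b^{I_{k-1},y}$. Consistency then yields $y'\cap I_{k-1}=y\cap I_{k-1}$. Therefore

$$A_k=\{U_{t_k}:\ \phi(b^{I_k,y})\text{ agrees with }y\text{ at }t_k\}.\tag{4}$$

This set contains the bucket in which the target action is dominant. ∎

## Appendix B: Proofs of Theorems 2 and 3 and Corollary 1

**Lemma B.1.** *For every standard $\mathbb W$, $\phi_{\mathbb W}$ is a consistent rule for supermodular games.*

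*Proof.* Let $y=\phi_{\mathbb W}(b)$. Every offer made in the course of a winning strategy is a subset of $y$. Indeed, the Skeptic may name any member of it, and the rest of the strategy wins from that member because $\mathbb W$ ignores initial terms.

Thus $t\in y$ implies $b_t(y)=1$. Conversely, if $b_t(y)=1$, the Advocate wins from $t$ by offering $y\setminus\{t\}$ and continuing with a winning strategy. So $y$ is an NE.

Let $t\in y\cap I$. In $b^{I,y}$ the Advocate follows a winning strategy for $b$, replacing each offer $S$ by $S\cap I$. This is allowed because $S\subseteq(S\cap I)\cup(y\setminus I)$. Any resulting chain could have arisen under the original strategy, so she wins.

Conversely, let $t\in\phi_{\mathbb W}(b^{I,y})$. In $b$ she follows a winning strategy for $b^{I,y}$, adding $y\setminus I$ to each offer. If the Skeptic ever names a member of $y\setminus I$, she switches to a winning strategy from that agent. So $t\in y$. ∎

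**Lemma B.2.** *A consistent rule for either class is monotone: $b\le b'$ implies $\phi(b)\subseteq\phi(b')$. Only one agent outside $N$ is needed.*

*Proof.* Suppose $i\in\phi(b)\setminus\phi(b')$. Add an agent $a\notin N$ who acts exactly when $i$ does. Let each $t\in N$ reply according to $b'_t$ when $a$ acts, and according to $b_t$ when she does not. Since $b\le b'$, this scenario is supermodular.

If $a$ acts in its selected NE, consistency says that $N$ plays $\phi(b')$, so $i$ does not act. If $a$ does not act, $N$ plays $\phi(b)$, so $i$ acts. In both cases $a$ is not best replying. This contradiction proves the lemma for supermodular games.

For peer effect games the enlarged scenario must stay in the class, so we move from $b$ to $b'$ in steps. Write $b_t=\mathbf 1\{\ell_t>0\}$ and $b'_t=\mathbf 1\{\ell'_t>0\}$, where $\ell_t$ and $\ell'_t$ are affine in the others' actions, have nonnegative slopes and vanish at no profile. Put $\ell^\lambda=(1-\lambda)\ell+\lambda\ell'$.

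Because $b\le b'$, each $\ell^\lambda_t(S)$ either keeps its sign on $[0,1]$ or crosses zero once, upward. The passage from $b$ to $b'$ thus consists of finitely many steps, each from $\mathbf 1\{\ell^\lambda>0\}$ to $\mathbf 1\{\ell^\lambda\ge0\}$ at a crossing value $\lambda$. For such a step, and small $\varepsilon>0$, the enlarged scenario has best replies

$$\mathbf 1\big\{\ell^\lambda_t(S\setminus\{a\})-\varepsilon+\varepsilon\,\mathbf 1\{a\in S\}\ge0\big\},\qquad t\in N .$$

Together with $a$'s best reply, this is a peer effect scenario. The first argument therefore applies at each step. ∎

**Lemma B.3.** *Let an NE $y(b)$ be selected for each $b$ in a collection $\mathbb D$ of supermodular scenarios, with no reversal. Then some standard satisfies $\phi_{\mathbb W}(b)=y(b)$ for all $b\in\mathbb D$.*

*Proof.* **Step 1: periodic lists.** Fix $b\in\mathbb D$ and write $y=y(b)$.

For $t\in y$, a *support* is a set $S\subseteq y\setminus\{t\}$ with $b_t(S)=1$. For $t\in N\setminus y$, a *block* is a set $B\subseteq N\setminus(y\cup\{t\})$ with $b_t(N\setminus B)=0$. Since $y$ is an NE, the largest candidate qualifies in each case.

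Allowing repetitions, list all supports of $t$ in a periodic sequence $(S^b_t(k))_{k\in\mathbb Z}$ whose period is a power of 2. List all blocks of $t$ in a periodic sequence $(B^b_t(k))_{k\in\mathbb Z}$ whose period is a power of 3.

For a chain $(t_n)$, let $c_n$ be the number of $m<n$ with $t_m=t_n$. Call the chain *$b$-supported* if there are integers $(e_t)$ such that, for all large $n$,

$$t_n\in y\quad\text{and}\quad t_{n+1}\in S^b_{t_n}(c_n+e_{t_n}).$$

Define *$b$-blocked* in the same way, with $N\setminus y$ and the lists of blocks.

Let $\mathbb W$ be the set of chains that are $b$-supported for some $b\in\mathbb D$. Adding or deleting an initial term shifts one agent's count by one, which her offset absorbs. So $\mathbb W$ is a standard.

**Step 2: no chain is both supported and blocked.** Suppose a chain is $b$-supported and $b'$-blocked. Let $N'$ be the agent set of $b'$ and put $y'=y(b')$. Let $I$ be the set of agents appearing infinitely often. Then $I$ is nonempty, $I\subseteq y$ and $I\subseteq N'\setminus y'$.

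Take $t\in I$, any support $S$ of $t$ in $b$, and any block $B$ of $t$ in $b'$. The two periods are coprime. By the Chinese remainder theorem, whatever the offsets, there are infinitely many visits to $t$ at which the two lists show $S$ and $B$ together. After a late enough such visit the next agent lies in $I$. Hence

$$S\cap B\cap I\ne\emptyset.\tag{5}$$

Since there is no reversal, some $t\in I$ and $J\subseteq I\setminus\{t\}$ satisfy

$$b_t\big(J\cup(y\setminus I)\big)=1,\qquad b'_t(J\cup y')=0 .$$

Then $S=J\cup(y\setminus I)$ is a support in $b$, and $B=N'\setminus(J\cup y'\cup\{t\})$ is a block in $b'$. But $S\cap I=J$ is disjoint from $B$, contradicting (5).

**Step 3: winning strategies.** Fix $b\in\mathbb D$. From an agent in $y$, the Advocate offers $S^b_{t_n}(c_n)$ in round $n$. The debate stays in $y$, so she always has an offer. If it never ends, its chain is $b$-supported and she wins.

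From an agent outside $y$, every allowed offer meets every block, because $b_{t_n}$ is increasing. The Skeptic names a member of the offer that lies in $B^b_{t_n}(c_n)$. The debate stays outside $y$, so he always has a reply. If it never ends, its chain is $b$-blocked. By Step 2 it is not in $\mathbb W$, and he wins. ∎

*Proof of Theorems 2 and 3.* Lemma B.1 shows that every $\phi_{\mathbb W}$ is consistent.

Now let $\phi$ be consistent on either class. In a reversal, consistency would give $\phi(b^{I,y})=I$ and $\phi((b')^{I,y'})=\emptyset$, contrary to Lemma B.2. So there is no reversal, and Lemma B.3 gives $\phi=\phi_{\mathbb W}$.

This also proves necessity in part 2 of Theorem 3. Sufficiency follows from Lemmas B.3 and B.1. ∎

*Proof of Corollary 1.* (1) Monotonicity is Lemma B.2. It makes $Y$ a decreasing function of independent shocks. Two bounded decreasing functions of independent variables have nonnegative covariance (Harris, 1960).

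(2) Combine monotonicity with (4).

(3) Let $b,b'\in\mathbb B_y$, and let $b''$ agree with $b$ on $y$ and with $b'$ elsewhere. Represent $\phi$ as in Lemma B.3. The Advocate's strategy for $b$ uses only the best replies of agents in $y$. The Skeptic's strategy for $b'$ uses only those of the other agents. Both still win in $b''$, so $b''\in\mathbb B_y$. Thus $\mathbb B_y$ is a product set, which gives the independence.

(4) The minimal NE selects nobody in these scenarios. For the converse, suppose $y=\phi(b)$ strictly contains the minimal NE $\underline y$, and let $I=y\setminus\underline y$. Then $\phi(b^{I,y})=I$, while $b^{I,y}_t(\emptyset)=b_t(\underline y)=0$ for all $t\in I$. So $b^{I,y}$ lies below the scenario on $I$ in which each agent needs any one other. By monotonicity, $\phi$ selects all of $I$ there. ∎

## Appendix C: Proofs of Theorems 4 and 5

*Proof of Theorem 4.* (1) The argument is the usual recursion for parity games. Let $t$ be the highest-ranked agent in a scenario $b$. For $j\in\{0,1\}$, let $y^j$ be the set that $\phi_d$ selects among the others when $t$ is held at $j$. I claim that

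$$t\in\phi_d(b)\iff b_t(y^{d_t})=1.\tag{6}$$

If $t$'s selected action is $d_t$, the others play $y^{d_t}$ by consistency, so $b_t(y^{d_t})=d_t$. Two implications remain.

Suppose $d_t=1$ and $b_t(y^1)=1$. At $t$ the Advocate offers $y^1$. She then follows a winning strategy for the scenario with $t$ held at 1, adding $t$ to each offer, and starts afresh whenever $t$ is named. If $t$ is named infinitely often, the chain is accepted. Otherwise the last strategy she starts wins. So $t\in\phi_d(b)$.

Suppose $d_t=0$ and the Advocate wins from $t$. Under her strategy there is a history ending at $t$ after which $t$ is never offered again. Otherwise the Skeptic could return to $t$ infinitely often and win. After that history her strategy also wins with $t$ held at 0. Her offer at $t$ is therefore contained in $y^0$, so $b_t(y^0)=1$.

Applying (6) to $b^{I_k,y}$ and using (4) gives the threshold in Algorithm 2.

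(2) If all defaults agree, the standard is one of those in Example 1. If $d_s\ne d_t$, take the two-agent scenario in which each needs the other. Both play the default of the higher-ranked agent.

(3) A parity game is played on a directed graph whose vertices have priorities. The owner of the current vertex picks a successor, and player Even wins if the highest priority seen infinitely often is even. We may assume that every vertex has a successor and, by subdividing, that there are no self-loops.

Make each vertex an agent. Rank agents by priority, breaking ties arbitrarily, and set $d_t=1$ for even priorities. Let Even's vertices need one successor and the other vertices need all their successors. This is a peer effect scenario. Enlarging an offer only helps the Skeptic, so the debate is the parity game, and $\phi_d(b)$ is Even's winning region. ∎

*Proof of Theorem 5.* (1) Feasibility is preserved by taking pointwise minima and by adding a constant to all dates. So there is a least feasible timetable $\tau^*$, and $y=\phi_z(b)$ is the set on which it is finite. By (1), $b_t(y)=1$ for $t\in y$. Any agent outside $y$ with $b_t(y)=1$ could be given a late finite date, which is impossible. So $y$ is an NE.

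The restriction of $\tau^*$ to $I$ is feasible for $b^{I,y}$, so $y\cap I\subseteq\phi_z(b^{I,y})$. Conversely, let $\tau$ be feasible for $b^{I,y}$, and extend it by $\infty$ outside $I$. Choose an integer $M\ge0$ with $M+z_t\ge\tau^*_s$ for all $t\in N$ and $s\in y$. Then $\min(\tau^*,\tau+M)$ is feasible for $b$, since an agent dated by the second term can count on all of $y$. So $\phi_z(b^{I,y})\subseteq y$.

If every $z_t\ge0$, any NE can be scheduled at date 0, so $y$ is maximal. If every $z_t<0$, induction on dates shows that $y$ is contained in every NE.

(2) We use value iteration, as in Brim et al. (2011). The smallest finite date in $\tau^*$, if any, is 0. Consecutive finite dates in use differ by at most $Z$, since otherwise all dates after the gap could be lowered by one without violating (1). So finite dates are at most $(T-1)Z$.

Start from $\tau=0$. While some agent violates (1), raise her date by one, replacing it by $\infty$ once it exceeds $(T-1)Z$. If $\tau\le\tau^*$ and $\tau_t=\tau^*_t$, then $t$ does not violate (1). Hence $\tau\le\tau^*$ throughout, and the process ends at $\tau^*$. There are at most $T^2Z$ raises, each found with at most $T$ evaluations.

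With equal weights an agent has at most $T+1$ buckets. By Corollary 1, bisection finds each of the $T$ thresholds with $O(\log T)$ evaluations of $\phi_z$.

(3) Define four events:

- $P_0$: $b_t(y)=1$ for all $t\in y$;
- $Q_0$: $b_t(y)=0$ for all $t\notin y$;
- $P$: $y$ is the only NE of $b^{y,y}$;
- $Q$: $\emptyset$ is the only NE of $b^{N\setminus y,y}$.

Here $P\subseteq P_0$ depend on the shocks in $y$, and $Q\subseteq Q_0$ depend on the others. The set $y$ is an NE exactly on $P_0\cap Q_0$.

It is the minimal NE exactly on $P\cap Q_0$. Necessity follows from consistency of the minimal rule. For sufficiency, the minimal NE of $b$ is then contained in $y$ and is an NE of $b^{y,y}$. Symmetrically, $y$ is the maximal NE exactly on $P_0\cap Q$. It is therefore the unique NE exactly on $P\cap Q$. Independence gives the product identity.

Let $z_t=-1$ on $y$ and $z_t=0$ elsewhere. If $\phi_z(b)=y$, part 1 applied to the two reduced scenarios gives $P\cap Q$. Conversely, a unique NE must be selected. The likelihood is thus $\underline L$.

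Let $z_t=0$ on $y$ and $z_t=-1$ elsewhere, and suppose $y$ is an NE. Scheduling $y$ at date 0 is feasible. If some agent outside $y$ had a finite date in a feasible timetable, the earliest such agent would rely only on members of $y$, contrary to $Q_0$. So $\phi_z(b)=y$, and the likelihood is $\overline L$. ∎

## Appendix D: Proof of Theorem 6

Let $I$ be the first three firms in the order, and call the last two $p$ and $q$. For $x\in I$, let $c^x$ be the scenario on $I$ in which $x$ never enters, and each other firm enters exactly when neither rival does. It belongs to the class (2), and the rule must pick one of the two remaining firms as sole entrant.

These three choices form a tournament on $I$. In any tournament on three vertices, some vertex has one win and one loss. Label the firms $i,j,k$ so that

$$\phi(c^k)=\{i\},\qquad \phi(c^j)=\{k\}.$$

Take the five-firm game with

$$\gamma_{ij}=\gamma_{ik}=\gamma_{jk}=10,\qquad \gamma_{ip}=8,\qquad \gamma_{pq}=4,\qquad \gamma_{kp}=\gamma_{jq}=2,$$

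and no other competitive effects. Let $b$ be the scenario containing the following shocks.

| Firm $t$ | $\alpha_t-U_t$ | Enters exactly when |
|---|---|---|
| $i$ | 9 | $j$ and $k$ stay out |
| $j$ | 1 | $i$, $k$ and $q$ stay out |
| $k$ | 1 | $i$, $j$ and $p$ stay out |
| $p$ | 7 | $i$ stays out |
| $q$ | 3 | $p$ stays out |

Considering the two possible actions of $i$ shows that the only equilibria are $\{i,q\}$ and $\{j,p\}$. Put $y=\phi(b)$.

If $y=\{i,q\}$, then $b^{I,y}=c^j$, where the rule selects $\{k\}\ne y\cap I$. If $y=\{j,p\}$, then $b^{I,y}=c^k$, where the rule selects $\{i\}\ne y\cap I$. In either case $b\in\mathbb B_y\setminus\mathbb P_y$, and the inequality in (3) is strict. ∎
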